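\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\cgilao}{CG-iLAO$^*$\xspace}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\res}{\mathrm{res}}
\newcommand{\pold}{\pi_{\mathrm{old}}}
\DeclareMathOperator{\suc}{succ}
\DeclareMathOperator{\preds}{Preds}

\title{A Short Optimality Proof for Constraint Generation in\\ Stochastic Shortest Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\cgilao, due to Schmalz and Trevizan, is a heuristic-search algorithm for Stochastic Shortest Path problems that leaves actions out until they are needed.
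Its value function can overestimate the optimal costs-to-go, so the usual optimality argument for heuristic search does not apply.
We give a short, self-contained proof of its optimality, based on examining the state where the ratio of two value functions is largest.
The proof also gives an explicit guarantee: with tolerance $\eps$ and minimum action cost $c>\eps$, the output policy costs at most $(c+\eps)/(c-\eps)$ times the optimum.
We further show that the accompanying termination theorem is false for the published pseudocode, and we prove termination and optimality after two small changes.
\end{abstract}

\section{Introduction}

In a Stochastic Shortest Path problem (SSP), an agent must reach a goal at minimum expected cost using actions with random outcomes~\citep{BT91}.
Heuristic-search algorithms such as iLAO$^*$~\citep{HZ01} solve SSPs without visiting every state.
Their correctness rests on a value function that never exceeds the optimal cost-to-go, so that a state which looks too expensive really is too expensive.

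\citet{ST24,ST26} introduced \cgilao, which skips actions as well as states.
While a useful action is missing, the value function may rise above the optimum.
Their main theorem says that the output is nevertheless an optimal policy as the tolerance $\eps$ tends to zero.
Its proof in \citet{ST26} uses a bound on expected path lengths over all possible goal sets, an optimality criterion for partial SSPs, and three lemmata, one of them an induction over the main loop.
It also applies a cited error bound for value iteration to two auxiliary SSPs.

We prove the theorem from two short lemmata and no outside results.
The first compares two value functions by looking at one state and one action.
The second reads two inequalities off the end of a run, each by looking at one write to the value function.
Applying the first lemma to each inequality gives
\[
(1-\eps/c)\,V^{\pi}(s_0)\;\le\;V(s_0)\;\le\;(1+\eps/c)\,V^*(s_0),
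\]
where $V$ and $\pi$ are the final value function and policy, and $c$ is the minimum action cost.
There are finitely many policies, so $\pi$ is exactly optimal for small $\eps$.

This proof is for the unmodified algorithm under the original assumptions.
Like the original proof, it concerns the output of a run that stops.
\citet{ST26} state as a separate theorem that every run stops.
That statement has counterexamples, so we prove it for a repaired algorithm instead.

The paper is organised as follows:
\begin{itemize}
\item Section~\ref{sec:background} fixes the notation and assumptions.
\item Section~\ref{sec:cgilao} describes \cgilao and proves that it is optimal.
\item Section~\ref{sec:termination} treats termination. Nothing in Section~\ref{sec:cgilao} depends on it.
\item Section~\ref{sec:related} discusses the earlier proofs and the origin of the techniques.
\item Sections~\ref{sec:conclusion} and~\ref{sec:future} conclude and list open questions.
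\end{itemize}

\section{Background}\label{sec:background}

\begin{definition}[SSP]
An SSP has a finite set of states $S$, goals $G\subset S$, and an initial state $s_0\notin G$.
Each non-goal state $s$ has a finite non-empty set of actions $A(s)$.
Applying $a\in A(s)$ costs $C(s,a)>0$ and leads to $s'$ with probability $P(s'|s,a)$.
We write $\suc(s,a)=\{s':P(s'|s,a)>0\}$ and $c=\min_{s,a}C(s,a)$.
\end{definition}

A policy $\sigma$ assigns an action $\sigma(s)\in A(s)$ to some of the non-goal states, and it is \emph{total} if it does so for all of them.
Its \emph{envelope} $S^\sigma$ is the set of states that it can reach from $s_0$.
It is \emph{closed} if it is defined on $S^\sigma\setminus G$, and \emph{proper} if it reaches $G$ from $s_0$ with probability~$1$.
Let $V^\sigma(s)\in[0,\infty]$ be the expected cost of following $\sigma$ from $s$ until a goal is reached.
Since $S$ is finite and $c>0$, a closed policy is proper exactly when $V^\sigma(s_0)<\infty$.
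The optimal cost-to-go is $V^*(s)=\min_\sigma V^\sigma(s)$, taken over total policies.
A proper policy is \emph{optimal} if its cost from $s_0$ is $V^*(s_0)$.

\begin{assumption}[Reachability]
A proper policy exists.
\end{assumption}

States other than $s_0$ may have $V^*(s)=\infty$.

\textbf{Value Functions.}
A value function is a map $f:S\to[0,\infty]$ that is zero on $G$.
Its $Q$-values are
\[
Q_f(s,a)=C(s,a)+\sum_{s'\in\suc(s,a)}P(s'|s,a)\,f(s').
\]
For a total policy $\sigma$ and $s\notin G$, conditioning on the first step gives
\begin{equation}\label{eq:eval}
V^\sigma(s)=Q_{V^\sigma}(s,\sigma(s)).
\end{equation}
The algorithm is given an \emph{admissible heuristic}, i.e., a finite value function $h\le V^*$.
It need not be monotonic.

\begin{definition}[Optimal Algorithm]
An algorithm with tolerance $\eps>0$ is optimal if, for each SSP and admissible heuristic, there is $\eps_0>0$ such that every policy it outputs with $\eps<\eps_0$ is optimal.
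\end{definition}

\section{\cgilao}\label{sec:cgilao}

We restate Algorithm~2 of \citet{ST26}.
As in their proofs, arithmetic is exact and every change of value is tracked, i.e., their parameter $\eta$ is $0$.

The algorithm keeps a value function $V$, initially $h$, and we write $Q$ for $Q_V$.
It keeps a partial SSP with states $\Sh$, initially $\{s_0\}$, and action sets $\Ah(s)\subseteq A(s)$, initially empty.
When an action joins $\Ah(s)$, its successors join $\Sh$.
A non-goal state of $\Sh$ is a \emph{fringe} state until it is expanded, and \emph{internal} afterwards.
The algorithm also keeps a candidate policy $\pi$ and a set $\Gamma$ of state-action pairs, both initially empty.
To \emph{queue} a pair is to add it to $\Gamma$.
Let
\[
\preds(s)=\{(s',a'): s'\in\Sh,\ a'\in A(s'),\ s\in\suc(s',a')\}.
\]
Each iteration has four steps.
\begin{enumerate}
\item \textbf{Expand.}
Let $\E$ list $S^\pi$ in depth-first post-order.
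While $\E$ contains a fringe state $s$, do the following.
Make $s$ internal, add to $\Ah(s)$ the minimisers of $Q(s,\cdot)$ over $A(s)$, and let $\pi(s)$ be one of them.
Extend $\E$, without duplicates, by a depth-first traversal of $\pi$ from each internal state in $\suc(s,\pi(s))$.

When this loop ends, let $F$ be the set of fringe states in $S^\pi$, and set $\pold\gets\pi$.

\item \textbf{Back up.}
A \emph{backup} of $s$ sets $V(s)\gets\min_{a\in\Ah(s)}Q(s,a)$ and sets $\pi(s)$ to an action that attained this minimum.
If it raises $V(s)$, it queues $(s,a)$ for all $a\in A(s)\setminus\Ah(s)$.
If it lowers $V(s)$, it queues $\preds(s)$.
A \emph{sweep} backs up each internal state of $\E$ once, in order, and sets $\res$ to the largest absolute change it made.
Sweep at least once, and repeat until $F\ne\emptyset$, $\pi\ne\pold$, or $\res\le\eps$.

\item \textbf{Check.}
Take all pairs out of $\Gamma$ and examine them in turn.
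If $V(s)>Q(s,a)+\eps$, then \emph{fix} $(s,a)$: add $a$ to $\Ah(s)$, set $\res\gets\max\{\res,V(s)-Q(s,a)\}$, set $V(s)\gets Q(s,a)$ and $\pi(s)\gets a$, and queue $\preds(s)$ for the next iteration.

\item \textbf{Test.}
Stop if $F=\emptyset$, $\pi=\pold$, and $\res\le\eps$.
\end{enumerate}
We call backups and fixes \emph{writes}.
Nothing else changes $V$, and only a backup can raise a value.

\paragraph{The output policy is $\pi$}
\citet{ST26} identify the final candidate policy $\pi$ with the greedy policy of the final $V$ in the partial SSP.
The two can differ, and then the theorem has to be read as a statement about $\pi$.

For example, take unit costs, $h=0$, and a goal $s_g$.
At $s_0$, action $a$ leads to $s_0,x,s_g$ with probabilities $\frac14,\frac14,\frac12$, and action $b$ leads to $x$ or $y$ with equal probability.
The only action of $x$ leads to $x$ or $s_g$ with equal probability, and the only action of $y$ leads to $s_g$.
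Using $a$ costs $2$ in expectation, and using $b$ costs $\frac52$.
Break ties in favour of $a$.
After $t$ sweeps of the second iteration, $V(x)=2-2^{1-t}$ and $V(s_0)=2-2^{-t}$.
The two actions tie at every backup of $s_0$, so the run stops with the optimal choice $\pi(s_0)=a$.
However, the final values have $Q(s_0,b)=2-2^{-t}<2-\frac34 2^{-t}=Q(s_0,a)$, so a recomputed greedy policy is suboptimal for every $\eps$.

\subsection{Proof of Optimality}\label{sec:proof}

The first lemma does not involve the algorithm.

\begin{lemma}[Largest Ratio]\label{lem:ratio}
Let $f$ and $g$ be value functions with $f$ finite, and let $\alpha\ge0$ and $0\le\beta<c$.
Suppose that every state $s$ with $f(s)>g(s)$ has an action $a$ such that
\[
f(s)\le Q_f(s,a)+\alpha
\qquad\text{and}\qquad
Q_g(s,a)\le g(s)+\beta .
\]
Then $f\le\frac{c+\alpha}{c-\beta}\,g$.
\end{lemma}

\begin{proof}
If $f\le g$ we are done.
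Otherwise, the states with $f(s)>g(s)$ all have $0<c-\beta\le g(s)<\infty$.
Choose one with the largest ratio $\lambda=f(s)/g(s)>1$, so that $f\le\lambda g$ everywhere.
For its action $a$ and $k=C(s,a)$,
\[
\lambda g(s)=f(s)\le k+\alpha+\lambda\big(Q_g(s,a)-k\big)\le k+\alpha+\lambda\big(g(s)+\beta-k\big).
\]
Cancelling $\lambda g(s)$ gives $\lambda\le\frac{k+\alpha}{k-\beta}\le\frac{c+\alpha}{c-\beta}$.
\end{proof}

The second lemma contains all that we need to know about a run.

\begin{lemma}[Final Values]\label{lem:final}
When \cgilao stops,
\begin{enumerate}[label=(\alph*)]
\item $V(s)\le Q(s,a)+\eps$ whenever $V(s)>h(s)$ and $a\in A(s)$;
\item $\pi$ is closed, and $Q(s,\pi(s))\le V(s)+\eps$ for all $s\in S^\pi\setminus G$.
\end{enumerate}
\end{lemma}

\begin{proof}
The final check makes no fix, because a fix forces $\res>\eps$.

(a) Some backup raised $V(s)$, and $s$ has been in $\Sh$ ever since.
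Consider the last write that raised $V(s)$ or lowered a value in $\suc(s,a)$.
After it, the gap $V(s)-Q(s,a)$ never increases, so it suffices to find one later moment when the gap is at most $\eps$.
If the write raised $V(s)$ while $a\in\Ah(s)$, it left the gap at most $0$.
In every other case it queued $(s,a)$.
The write was not part of the final check, so a later check examined $(s,a)$.
That check either found a gap of at most $\eps$ or fixed the pair.
By our choice of write, such a fix did not lower $Q(s,a)$, so it left the gap at $0$.

(b) Throughout step~1, each $\pi$-successor of a state in $\E$ is in $\E$, a goal, or a fringe state, because only states of $\E$ are expanded.
Since $F=\emptyset$ and $\pi=\pold$, every $s\in S^\pi\setminus G$ is therefore an internal state of $\E$.
The final sweep set $V(s)$ to the value that $Q(s,\pi(s))$ had at that moment.
From then on each value changed at most once, by at most $\eps$, so $Q(s,\pi(s))$ changed by at most $\eps$.
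\end{proof}

We now apply Lemma~\ref{lem:ratio} to each half of Lemma~\ref{lem:final}.

\begin{theorem}\label{thm:optimal}
\cgilao is optimal.
Moreover, if it stops with $\eps<c$, then $\pi$ is proper and
\begin{equation}\label{eq:main}
(1-\eps/c)\,V^\pi(s)\;\le\;V(s)\;\le\;(1+\eps/c)\,V^*(s)\qquad\forall s\in S^\pi .
\end{equation}
The second inequality holds on all of $S$.
\end{theorem}

\begin{proof}
Let $\sigma$ be a total policy.
If $V(s)>V^\sigma(s)$, then $V(s)>h(s)$, so Lemma~\ref{lem:final}(a) and \eqref{eq:eval} hold for the action $\sigma(s)$.
Lemma~\ref{lem:ratio} with $(f,g,\alpha,\beta)=(V,V^\sigma,\eps,0)$ gives $V\le(1+\eps/c)V^\sigma$.
Minimising over $\sigma$ proves the second inequality.

For $s\in S^\pi$, let $f_n(s)$ be the expected cost of the first $n$ steps of $\pi$ from $s$, and let $f_n=0$ elsewhere.
On $S^\pi\setminus G$ we have $f_n(s)\le f_{n+1}(s)=Q_{f_n}(s,\pi(s))$.
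By Lemma~\ref{lem:final}(b), we can use Lemma~\ref{lem:ratio} with $(f,g,\alpha,\beta)=(f_n,V,0,\eps)$ to get $(1-\eps/c)f_n\le V$.
Letting $n\to\infty$ proves the first inequality.
In particular $V^\pi(s_0)<\infty$, so $\pi$ is proper.

There are finitely many policies, so for some $\Delta>0$ every suboptimal proper policy costs at least $V^*(s_0)+\Delta$.
By \eqref{eq:main},
\[
V^\pi(s_0)\le\frac{c+\eps}{c-\eps}\,V^*(s_0)<V^*(s_0)+\Delta
\qquad\text{whenever}\qquad
\eps<\eps_0=\frac{c\,\Delta}{2V^*(s_0)+\Delta}.
\]
For such $\eps$, the policy $\pi$ is optimal.
\end{proof}

Since $V^*\le V^\pi$, inequality \eqref{eq:main} also gives $|V-V^*|\le(\eps/c)V^*$ on $S^\pi$.
The threshold $\eps_0$ does not depend on the heuristic or on how ties are broken.

\begin{remark}[Zero Costs]
One benchmark of \citet{ST26} departs from their assumption of positive costs: it has $C\ge0$, and improper policies have infinite cost.
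Optimality holds in that setting too.
Lemma~\ref{lem:final} does not use positivity.
Let $N^\sigma$ be the expected number of steps taken by $\sigma$.
Lemma~\ref{lem:ratio}, with costs $C+\eps$ and $\alpha=\beta=0$, gives $V\le V^\sigma+\eps N^\sigma$ for every total $\sigma$.
Substituting Lemma~\ref{lem:final}(b) into itself gives $f_n(s_0)\le V(s_0)+\eps\min\{n,N^\pi(s_0)\}$.
A closed improper policy can reach a recurrent class that contains a positive cost, so its $n$-step cost grows linearly in $n$.
Hence $\pi$ is proper once $\eps$ is below these finitely many growth rates.
Taking $\sigma$ optimal, we get $V^\pi(s_0)\le V^*(s_0)+\eps\big(N^\sigma(s_0)+N^\pi(s_0)\big)$.
There are finitely many proper policies, so $\pi$ is optimal for small $\eps$.
\end{remark}

\section{Termination of \cgilao}\label{sec:termination}

We first show that each of the algorithm's two repeat loops can run forever, and then repair both.
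Costs are positive throughout this section.

\subsection{Two Runs That Do Not Stop}

\paragraph{The sweeps need not end}
Let $s_0$ have an action $a$ of cost $1$ that stays at $s_0$, and an action $b$ of cost $2$ that reaches the goal.
Take $h=0$ and $\eps<1$.
The expansion adds only $a$, and $F=\emptyset$.
Each sweep then raises $V(s_0)$ by $1$ and leaves $\pi$ unchanged.
The pair $(s_0,b)$ is queued, but the check is never reached.
The published termination argument assumes that value iteration converges on the partial SSP, which here has no proper policy.

\paragraph{The policy need not settle}
Take unit costs.
At $s_0$, action $a$ leads to $x$ and action $b$ leads to $y$.
Each of $x$ and $y$ has one action, which reaches the goal with probability $\frac12$ and otherwise stays put.
Let $h(y)=\frac12$ and $h=0$ elsewhere, and let $\eps=2^{-k}$ for any integer $k\ge1$.
Write $d_x=2-V(x)$ and $d_y=2-V(y)$, so that $Q(s_0,a)=3-d_x$ and $Q(s_0,b)=3-d_y$.
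A backup of $x$ halves $d_x$, and a backup of $y$ halves $d_y$.
\begin{enumerate}[label=Iter.~\arabic*,leftmargin=*]
\item State $s_0$ is expanded with $a$ alone.
\item State $x$ is expanded, and the sweeps end at $d_x=\eps$. The check fixes $(s_0,b)$.
\item State $y$ is expanded, and the sweeps end at $d_y=\frac34\eps$, when $\pi(s_0)$ returns to $a$.
\end{enumerate}
From now on the larger of $d_x$ and $d_y$ is $\frac43$ or $\frac32$ times the smaller.
Each iteration makes one sweep, which halves the larger one and therefore switches $\pi(s_0)$.
The values converge, but the test $\pi=\pold$ always fails.

Both examples concern the pseudocode in exact arithmetic, and they do not call the reported experiments into question.
A give-up action kept in every $\Ah(s)$ would end the first run, and rounding would end the second.

\subsection{A Repair and Proof of Termination}

\begin{definition}[Repaired \cgilao]
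Fix any integer $m\ge1$ and change step~2 as follows:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item make at most $m$ sweeps per iteration;
\item in a backup of $s$, keep the current $\pi(s)$ if its $Q$-value is within $\eps$ of the minimum.
\end{enumerate}
A backup updates $V(s)$ and $\Gamma$ as before.
\end{definition}

\begin{theorem}\label{thm:termination}
Repaired \cgilao stops for every $\eps>0$, and it is optimal.
For $\eps<c/2$ it satisfies \eqref{eq:main} with $1-2\eps/c$ in place of $1-\eps/c$.
\end{theorem}

\begin{proof}
The only effect of the repair on Section~\ref{sec:proof} is that (R2) turns $\eps$ into $2\eps$ in Lemma~\ref{lem:final}(b).
This gives the bound and optimality.
For termination, note that each iteration is finite by (R1), and suppose that there are infinitely many iterations.

Let $X$ be the set of states that are backed up infinitely often.
Any other state is written finitely often, because fixes lower its non-negative value by more than $\eps$.
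Choose the start $t_0$ of an iteration after which no state is expanded, no action is added, and no state outside $X$ is written.
After $t_0$, step~1 always gives $F=\emptyset$ and $\E=S^\pi\subseteq X\cup G$.
Let $K$ be the largest value taken by $V$ up to $t_0$.

\emph{A monotone lower bound.}
At $t_0$, let $W=0$ on $X$ and $W=V$ elsewhere.
Whenever the algorithm backs up $s$, set $W(s)\gets\min_{a\in\Ah(s)}Q_W(s,a)$.
Then at all later times
\[
W(s)\le Q_W(s,a)\quad\forall s\in X,\ a\in\Ah(s),
\qquad\text{and}\qquad
W\le V\le W+K .
\]
Both statements hold at $t_0$.
By the first, a backup cannot lower $W(s)$, so it lowers no $Q_W$ and preserves the first.
It preserves the second because $Q_W\le Q\le Q_W+K$.
A fix lowers $V(s)$ to some $Q(s,a)\ge Q_W(s,a)\ge W(s)$, so it preserves both.
Thus $W$ increases to a limit $L$, possibly infinite.
Together with the choice of $K$, this also shows that no value of $V$ ever falls more than $K$ below one of its earlier values.

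\emph{The limit is finite.}
At the end of an iteration, suppose that $V(s)>h(s)$ and $a\in A(s)$.
The last backup that raised $V(s)$ either included $a$ in its minimum or queued $(s,a)$ for that iteration's check.
So this backup or that check left $V(s)$ at most $\eps$ above the value of $Q(s,a)$ that it read.
Since then $V(s)$ has not risen and $Q(s,a)$ has fallen by at most $K$, so $V(s)\le Q(s,a)+\eps+K$.
As in Theorem~\ref{thm:optimal}, Lemma~\ref{lem:ratio} gives $V(s_0)\le(1+(\eps+K)/c)V^*(s_0)$.
Hence $s_0$ lies in $Z=\{s:L(s)<\infty\}$.

Now $V$ is bounded on $Z$ and tends to infinity elsewhere.
A write at $s$ leaves $\pi(s)$ at an action whose $Q$-value, as read by that write, is at most the new $V(s)$ plus $\eps$.
Every sufficiently late write at $s\in Z$ therefore leaves $\suc(s,\pi(s))\subseteq Z$.
All states of $X\cap Z$ receive such a write, so eventually $\E\subseteq Z$.
Each state of $X$ is in $\E$ infinitely often, so $X\subseteq Z$ and $L$ is finite everywhere.

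\emph{The values converge.}
The function $U=\limsup V$ is finite and equals $L$ outside $X$.
For $s\in X$, the value $V(s)$ cannot rise between backups.
Taking limits along the backups of $s$ therefore gives
\[
L(s)=\min_{a\in\Ah(s)}Q_L(s,a)
\qquad\text{and}\qquad
U(s)\le Q_U(s,a)\quad\forall a\in\Ah(s).
\]
Lemma~\ref{lem:ratio} with $(f,g,\alpha,\beta)=(U,L,0,0)$ gives $U\le L$.
Since $V\ge W$, we conclude that $V\to L$.

\emph{The test succeeds.}
Eventually all values and $Q$-values stay within $\eps/4$ of their limits.
From then on there are no fixes, and every sweep has $\res\le\eps$.
An action that attains the minimum in one backup stays within $\eps$ of the minimum in all later backups of that state.
By (R2), each state changes its action at most once more.
Some iteration therefore ends with $\pi=\pold$ and passes the test, which is a contradiction.
\end{proof}

\section{Related Work}\label{sec:related}

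\subsection{Earlier Proofs for \cgilao}

The conference paper~\citep{ST24} has a brief argument that every violated constraint at an internal state is in $\Gamma$, and that the output is $\eps$-consistent on the whole SSP.
An example in the journal version~\citep{ST26} shows that both claims can fail for non-monotonic heuristics.
That version exempts states with $V(s)\le V^*(s)$ from the invariant, and derives optimality through the error bound for value iteration given by \citet{MK12}.

The observation about which changes of value can create a violation is due to Schmalz and Trevizan.
Lemma~\ref{lem:final}(a) is a form of their corrected invariant at the moment of termination, and the plan of bounding $V$ from both sides is also theirs.
The simplification lies in how these steps are carried out.
Following one pair back to one write replaces the induction over the main loop.
Lemma~\ref{lem:ratio} needs only one-sided inequalities, and only where $f>g$, which matches what the algorithm provides.
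This removes the auxiliary SSPs, the path-length bounds, the notion of $\eps$-consistency, and the error bound for value iteration.

\subsection{Error Bounds and Asynchronous Dynamic Programming}

\citet{H11} and \citet{HA15} use positive action costs to turn Bellman residuals into error bounds, and the latter also obtain a test for properness.
\citet{HW26} prove a bound with a factor of the form $c/(c-\eps)$ for approximately greedy policies.
The first inequality of \eqref{eq:main} is a bound of this known kind.
Maximising a ratio is also a standard device, familiar from the Collatz--Wielandt formula and from weighted maximum norms in dynamic programming~\citep{BT96}.
We claim only its use to shorten this proof.

In Section~\ref{sec:termination}, bounding asynchronous updates by a monotone sequence follows \citet{B82}.
Rule (R2) is a tolerant form of the usual policy-iteration rule of keeping the current action on a tie~\citep{H60}.
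\citet{ST25} use $\eps$-ties in \cgilao for a different purpose, namely to recover all optimal policies.
Our first non-terminating SSP is the one that \citet{BT91} use to show that the Bellman operator need not be a contraction.

\section{Conclusion}\label{sec:conclusion}

The optimality of \cgilao follows from two inequalities that hold when it stops and from one comparison lemma applied twice.
The argument yields the approximation factor $(c+\eps)/(c-\eps)$ and an explicit tolerance below which the output is exactly optimal.
The published pseudocode does not always stop.
Limiting the sweeps per iteration and keeping nearly tied actions makes it stop while preserving optimality.

\section{Future Work}\label{sec:future}

Our proofs, like those of \citet{ST26}, take $\eta=0$, whereas their experiments do not track changes of size at most $\eta=\eps$.
Covering that setting requires a bound on the accumulated untracked change.
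It would also be useful to bound the number of iterations of the repaired algorithm, since Theorem~\ref{thm:termination} shows only that it is finite.

\end{document}
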